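# Sharp Parameter Estimation in Degree Corrected Mixed Membership Models: Rates for Each Connectivity Matrix and a Growing Number of Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

The degree corrected mixed membership (DCMM) model describes a network through degree parameters $\theta_i$, membership vectors $\pi_i$ and a $K\times K$ connectivity matrix $P$. Jiang and Fan (2024) gave minimax lower bounds for $P_{ab}$ and $\theta_i$. These match their upper bounds only in restricted regimes, and only up to factors of $K$ and $\log n$. We determine the rates up to constant factors, allowing growing $K$, weak signal and severe degree heterogeneity. The rates are local. We find the minimax entrywise error for $P$ near each individual matrix, and the minimax error for $\theta_i$ near each positive semidefinite matrix. Both are given by explicit quadratic programs in $P$, and both are attained by estimators that do not know $P$ and need no separation between pure and mixed nodes. The worst-case rates follow. They exceed the earlier lower bounds by unbounded factors, already when $K=3$.

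## 1 Introduction

Groups in a network usually overlap, and their members differ widely in the number of links they form. The stochastic block model (Holland et al., 1983) allows for neither feature. Its mixed membership extension (Airoldi et al., 2008) allows for the first, its degree corrected extension (Karrer and Newman, 2011) for the second, and the DCMM model (Jin et al., 2024) for both.

In the DCMM model we observe a symmetric matrix $X\in\{0,1\}^{n\times n}$ whose entries on and above the diagonal are independent, with

$$
X_{jl}\sim\mathrm{Bernoulli}(H_{jl}),\qquad H=\Theta\Pi P\Pi^{\top}\Theta .
$$

Here $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_n)$ is positive, the rows $\pi_j$ of $\Pi$ are probability vectors in $\mathbb R^K$, and $P$ is symmetric and nonnegative with unit diagonal. Node $j$ is *pure* in community $a$ if $\pi_j=e_a$.

We ask how accurately $P_{ab}$ and $\theta_i$ can be estimated. Section 2 states the assumptions. Section 3 gives the estimators and the matching lower bounds. Section 4 evaluates the rates in examples, and Section 5 lists what remains open. Proofs are in the appendices.

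Most minimax theory for this model concerns $\Pi$ (Jin and Ke, 2017; Ke and Wang, 2022; Park and Arroyo, 2026). Noskov and Panov (2023) study the connectivity matrix without degree correction, and leave the dependence on $K$ open. The closest work is Jiang and Fan (2024). Let $\bar\theta$ be the average degree parameter and $\tilde\theta$ that of a pure node. For fixed $K$, their constructions give lower bounds of order

$$
(n\bar\theta\tilde\theta)^{-1/2}\ \text{ for }P_{ab},\qquad (n\bar\theta\theta_i)^{-1/2}+(n\bar\theta^2)^{-1/2}\ \text{ for the relative error of }\theta_i .
$$

Their upper bounds match these up to factors of $K$ and $\log n$ when the signal is strong or further conditions hold. They ask for the rates under weak signal and with pure nodes of atypical degree.

We show that the minimax rates near a given matrix $P$ are

$$
\sqrt{\frac{K}{n\bar\theta\tilde\theta}}\Big(1+\omega\sqrt{\log n}\Big)
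\quad\text{and}\quad
\beta\sqrt{\frac{K}{n\bar\theta\theta_i}}+\sqrt{\frac{K}{n\bar\theta\tilde\theta}}\Big(1+\beta+\gamma\sqrt{\log n}\Big),
$$

the second for positive semidefinite $P$. Here $\beta=\|P^{-1}\mathbf 1\|$, and $\omega,\gamma$ are values of quadratic programs in $P$. The implied constants do not depend on $n$, $K$, $P$ or the degrees. For every $P$, the first rate exceeds the earlier lower bound by a factor of at least $\sqrt{K+\log n}$. For the worst $P$ with smallest singular value of order $s$, and $K\ge3$, the factor is of order $\sqrt{K\log n}/s$.

## 2 Notation and Assumptions

Fix $c_0\in(0,1/100]$. All constants, including those in $\asymp$ and $O(\cdot)$, depend only on $c_0$. We write $\|\cdot\|$ for the Euclidean and operator norms, $p_a=Pe_a$, and $s(P)$ for the smallest singular value of $P$. Inequalities between vectors are entrywise. Put $w_j=\theta_j\pi_j$.

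Let $n\ge3$ and $K\ge2$. The scale parameters $s,\bar\theta,\tilde\theta,\theta_*\in(0,1]$, and $K$ itself, may depend on $n$.

**Assumption 1.**

- (a) $P$ is symmetric with unit diagonal and entries in $[0,1/c_0]$. Moreover $P\mathbf 1\ge c_0K\mathbf 1$ and $s(P)\ge s$.
- (b) $\max_j\theta_j\le 1/c_0$ and $\bar\theta/2\le n^{-1}\sum_j\theta_j\le2\bar\theta$.
- (c) The eigenvalues of $\Gamma=\frac{K}{n\bar\theta}\sum_j\frac{w_jw_j^\top}{\theta_j+\bar\theta}$ lie in $[c_0,1/c_0]$.
- (d) Each community $a$ has a pure node $j_a$ with $\theta_{j_a}\ge\tilde\theta/2$.

Let $\mathcal M$ be the class of such models. For a given node $i$, let $\mathcal M_i$ be the subclass with $\theta_i\ge\theta_*/2$.

**Assumption 2.** For a sufficiently large constant $C_0$,

$$
s^2n\bar\theta\min(\bar\theta,\tilde\theta)\ge C_0K^2\log n,\qquad s^2n\bar\theta\theta_*\ge K^2 .
$$

Assumption 2 is in force throughout. When only $P$ is of interest, take $\theta_*=\bar\theta$.

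Condition 1(c) is the balance condition of Ke and Wang (2022), also used by Jiang and Fan. Under Assumption 1, the extreme nonzero eigenvalues of their regularized Laplacian satisfy $\lambda_1\asymp1$ and $|\lambda_K|\asymp s(P)/K$. So for $\tilde\theta\ge\bar\theta$ and $s\asymp s(P)$, the first part of Assumption 2 is their condition $|\lambda_K|\gg\sqrt{\log n/(n\bar\theta^2)}$. We assume no gaps between the nonzero eigenvalues, no lower bound on the remaining degrees, and no separation between pure and mixed nodes.

The losses are

$$
\ell_{ab}=\min\{|\hat P_{ab}-P_{ab}|,1\},\qquad \ell_i=\min\{|\hat\theta_i/\theta_i-1|,1\}.
$$

Community labels are not identifiable, so we fix them as follows. An estimator of $P$ returns one representative node for each row. The row is assigned to the community in which that node has membership above $1/2$. If this does not define a permutation, the loss is $1$.

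We abbreviate $N=n\bar\theta$, $L=\log n$ and

$$
\sigma=\sqrt{\frac K{N\tilde\theta}},\quad \sigma_*=\sqrt{\frac K{N\theta_*}},\quad R=\sigma\sqrt L,\quad \bar R=\sigma\sqrt{K+L},\quad \varepsilon=\frac Rs .
$$

We also write $[z,z']=z^\top Pz'$ and $\|z\|_P=[z,z]^{1/2}$. For $z\ge0$ we have $[z,z]\ge\|z\|^2$, even if $P$ is indefinite.

## 3 Main Results

For $a\in[K]$ and $g\in\mathbb R^K$, define

$$
\mu_a(g)=\min\big\{\|v\|:\ \langle p_a,v\rangle=0,\ \ \langle p_k,v\rangle\ge|g_k|\ \text{ for all }k\ne a\big\}.
$$

A feasible $v$ defines a hyperplane that supports the cone generated by $p_1,\dots,p_K$ along the ray of $p_a$. The value is large when the cone is nearly flat at that ray. With $g^{ab}=p_b-P_{ab}p_a$, put

$$
\omega(P)=\max_{a,b}\mu_a(g^{ab}),\qquad \beta(P)=\|P^{-1}\mathbf 1\|,\qquad
\gamma(P)=\begin{cases}\max_a\mu_a(\mathbf 1-p_a),&P\succeq0,\\ 1/s,&\text{otherwise.}\end{cases}
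$$

The two rates are

$$
\Delta(P)=\sigma\big(1+\omega\sqrt L\big),\qquad \Delta_*(P)=\sigma_*\beta+\sigma\big(1+\beta+\gamma\sqrt L\big).
$$

### 3.1 Estimators for $P$ and $\Theta$

A node's position in $\mathbb R^K$ can be estimated with error $\bar R$ in norm, but with error $R$ in any direction fixed in advance. We therefore use part of the graph to choose directions along which a candidate pure node should be tested. Independent edges are used to run the tests, and further edges give the final estimates.

The procedure uses $K,c_0,s,\bar\theta,\tilde\theta$ and nothing else about the model. The constants $c_1,C_1,\dots,C_6$ are chosen in this order in the proofs. If a step is undefined, the output is arbitrary.

**Algorithm 1 (independent embeddings).**

1. Assign the nodes independently and uniformly to groups $S_m$, $m\in\mathbb Z_{18}$.
2. For each $m$, let $d_j=N\bar\theta+\sum_{l\in S_m}X_{jl}$ for $j\in S_m$, and $D=\mathrm{diag}(d_j)$. Let $\hat\Xi$ contain the $K$ eigenvectors of $D^{-1/2}X_{S_mS_m}D^{-1/2}$ with eigenvalues of largest modulus. Find $V$ with $\|V-\hat\Xi\|\le1/4$ whose $j$th row has norm at most $C_1\sqrt{Kd_j}/N$. Set $U_m=\sqrt K D^{-1/2}V$.
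3. Let $Q_{mm'}=U_m^\top X_{S_mS_{m'}}U_{m'}$. For each $m$, choose $m',m''$ such that $m'-m$, $m''-m'$ and $-m''$ all lie in $\{6,\dots,12\}$ modulo $18$. Set $B_m=Q_{mm'}Q_{m''m'}^{-1}Q_{m''0}$.
4. For $j\in S_m$ and $r=1,\dots,6$, set
$$
x_j^r=B_{m+r}^{-1}U_{m+r}^\top X_{S_{m+r},j},\qquad f_j=N^{-1}\sum_{l\in S_{m+6}}X_{jl}.
$$
5. Let $\mathcal J=\{j:f_j\ge c_1\tilde\theta\}$, and set $y_j^r=x_j^r/f_j$ for $j\in\mathcal J$.

We call $x_j^r$ the $r$th *view* of node $j$.

**Algorithm 2 (screening).** Put $\delta_0=C_2\bar R/s$.

1. Let $\mathcal L$ be the set of $j\in\mathcal J$ for which $y_j^6$ has distance more than $2\delta_0$ from the convex hull of $\{y_l^6:l\in\mathcal J,\ \|y_l^6-y_j^6\|>C_3\delta_0\}$.
2. Link $j,l\in\mathcal L$ when $\|y_j^6-y_l^6\|\le2C_3\delta_0$. Call the resulting clusters $\mathcal L_1,\dots,\mathcal L_K$.
3. Let $h_a$ maximize $\min\{\langle h,y_j^6-y_l^6\rangle:j\in\mathcal L_a,\ l\in\mathcal L\setminus\mathcal L_a\}$ over $\|h\|\le1$.
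4. Keep $\mathcal K_a=\{j\in\mathcal L_a:\langle h_a,y_j^1\rangle\ge\max_{l\in\mathcal L_a}\langle h_a,y_l^1\rangle-C_4\varepsilon\}$.

**Algorithm 3 (selection).** The input is a family of scores $\hat t_{jl}(j')$, $j,l,j'\in\mathcal L$.

1. For each $j\in\mathcal L$, minimize $\Omega$ over $\Omega$ and $(v_l)_{l\in\mathcal L}$ subject to
$$
\|v_l\|\le\Omega,\qquad \langle v_l,B_0y_j^6\rangle\le C_5\bar R(1+\Omega),\qquad \langle v_l,B_0y_{j'}^6\rangle\ge\hat t_{jl}(j')-C_5\bar R(1+\Omega)
$$
for all $l,j'\in\mathcal L$. Denote a solution by $\Omega_j,(v_{jl})$.
2. Say that $j\in\mathcal K_a$ *passes* if $\langle v_{jl},B_0(y_j^1-y_{j'}^1)\rangle\le C_6(R\Omega_j+\varepsilon\bar R)$ for all $l\in\mathcal L$ and $j'\in\mathcal K_a$.
3. Let $\hat\jmath_a$ be a passing node of $\mathcal K_a$ with smallest $\Omega_j$. Return these nodes and $\hat G_{ab}=(y^2_{\hat\jmath_a})^\top B_0\,y^3_{\hat\jmath_b}$.

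Write $T_{jl}=(y_j^6)^\top B_0y_l^6$. To estimate $P$, run Algorithm 3 with

$$
\hat t_{jl}(j')=|T_{jj}T_{j'l}-T_{jj'}T_{jl}|, \tag{1}
$$

and return $\hat P_{ab}=\hat G_{ab}/(\hat G_{aa}\hat G_{bb})^{1/2}$, with representatives $\hat\jmath_a$. To estimate $\theta_i$, run it instead with

$$
\hat t_{jl}(j')=\big|T_{j'j'}^{1/2}-T_{jj'}T_{jj}^{-1/2}\big|, \tag{2}
$$

and return

$$
\hat\theta_i=\hat\nu^\top\big[y^4_{\hat\jmath_1},\dots,y^4_{\hat\jmath_K}\big]^{-1}x_i^5,\qquad \hat\nu_a=\max(\hat G_{aa},0)^{1/2}.
$$

Every step is linear algebra or a convex program of polynomial size.

Several ingredients are borrowed. The normalization in Algorithm 1 follows Ke and Wang (2022), and the alignment of blocks adapts the symmetrization of Anandkumar et al. (2014). The first step of Algorithm 2 is the robust loner test of Arora et al. (2012). Mao et al. (2018) used a different margin program to find pure nodes. The new step is Algorithm 3, in which each candidate supplies a testable bound on its own bias.

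**Theorem 3.1.** For every model in $\mathcal M$ and all $a,b\in[K]$, $\ \mathbb E\,\ell_{ab}\le C\Delta(P)$.

**Theorem 3.2.** For every model in $\mathcal M_i$, $\ \mathbb E\,\ell_i\le C\Delta_*(P)$.

### 3.2 Lower Bounds for $P$ and $\Theta$

Call $P$ *interior* if it satisfies Assumption 1(a) with $(2c_0,2s)$ in place of $(c_0,s)$. For a sufficiently large constant $C_7$, define

$$
\begin{aligned}
\mathcal N(P)&=\{(\Theta,\Pi,P')\in\mathcal M:\ \|P'-P\|_{\max}\le\Delta(P),\ \ \Delta(P')\le C_7\Delta(P)\},\\
\mathcal N_i(P)&=\{(\Theta,\Pi,P')\in\mathcal M_i:\ \|P'-P\|_{\max}\le\Delta(P),\ \ \Delta_*(P')\le C_7\Delta_*(P)\}.
\end{aligned}
$$

These classes contain only matrices that are close to $P$ and whose rates are no larger in order.

**Theorem 3.3.** Let $\bar\theta,\tilde\theta\le c_0$. For every interior $P$,

$$
\max_{a,b}\ \inf_{\hat P}\ \sup_{\mathcal N(P)}\mathbb E\,\ell_{ab}\ \asymp\ \Delta(P).
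$$

**Theorem 3.4.** Let $\bar\theta,\tilde\theta,\theta_*\le c_0$. For every interior $P\succeq0$,

$$
\inf_{\hat\theta_i}\ \sup_{\mathcal N_i(P)}\mathbb E\,\ell_i\ \asymp\ \Delta_*(P).
$$

**Corollary 3.5.** Let $K\ge3$, $s\le1/4$ and $\bar\theta,\tilde\theta,\theta_*\le c_0$. Over the full classes, which include indefinite matrices, and for all $a\neq b$,

$$
\inf_{\hat P}\sup_{\mathcal M}\mathbb E\,\ell_{ab}\asymp\frac1s\sqrt{\frac{K\log n}{n\bar\theta\tilde\theta}},\qquad
\inf_{\hat\theta_i}\sup_{\mathcal M_i}\mathbb E\,\ell_i\asymp\frac{K}{s\sqrt{n\bar\theta\theta_*}}+\frac1s\sqrt{\frac{K(K+\log n)}{n\bar\theta\tilde\theta}} .
$$

The proofs use Jiang and Fan's idea of moving one vertex while the other latent positions stay fixed. We combine it with the classical device of hiding the changed coordinate among many (Ingster and Suslina, 2003). The dual of the program $\mu_a$ tells us where to place the nodes that hide the pure node. Describing risk by a local modulus goes back to Donoho and Liu (1991) and Cai and Low (2015).

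**Remark 1.** Take $\tilde\theta=\bar\theta$ and write $\lambda=s/K$ for the order of $|\lambda_K|$. The worst-case rate for $P_{ab}$ is then $\sqrt{\log n/(Kn\bar\theta^2\lambda^2)}$. This is smaller by a factor $K^2$ than the term $\sqrt{K^3\log n/(n\bar\theta^2\lambda^2)}$ in Theorem 3.1 of Jiang and Fan. Their Theorem 3.2 has the milder dependence $\lambda^{-1/2}$, which Corollary 3.5 rules out over $\mathcal M$. Its proof uses the separation condition of their Theorem B.1, which we do not impose.

## 4 Examples

We evaluate the rates using Lemma A.1 below.

**Equal mixing.** Let $P=(1-\rho)\mathbf 1\mathbf 1^\top+\rho I$ with $2s\le\rho\le1/2$. This is the family in Jiang and Fan's constructions. For $b\ne a$, the vectors $g^{ab}$ and $\mathbf 1-p_a$ vanish at $a$, and their other entries lie in $[\rho/2,2\rho]$. Since $s(P)=\rho$, Lemma A.1(i) gives $\omega,\gamma\le C$. Lemma A.1(ii), with $t=1$ and $q$ the average of the $e_k$, $k\ne a$, gives $\omega,\gamma\ge c$. Also $\beta\asymp K^{-1/2}$. Hence, however small $\rho$ is,

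$$
\Delta\asymp\sqrt{\frac{K\log n}{n\bar\theta\tilde\theta}},\qquad \Delta_*\asymp\frac1{\sqrt{n\bar\theta\theta_*}}+\sqrt{\frac{K\log n}{n\bar\theta\tilde\theta}} .
$$

**A nearly flat vertex, and the proof of Corollary 3.5.** Let $P_0$ be the Gram matrix of $K\ge3$ planar unit vectors whose angles cycle through $-\pi/6,0,\pi/6$. Then $P=(1-2s)P_0+2sI$ is positive definite and interior.

The vector $z=e_1+e_3-\sqrt3e_2$ satisfies $Pz=2sz$. Lemma A.1(ii) with $a=2$, $q=e_1+e_3$ and $t=\sqrt3$ therefore gives $\omega,\gamma\ge c/s$. Let $\bar z$ be the sum of the analogous vectors over $\lfloor K/3\rfloor$ disjoint triples. Then

$$
\beta\ge\frac{\langle\bar z,\mathbf 1\rangle}{2s\|\bar z\|}\ge \frac{c\sqrt K}{s}.
$$

Conversely, every matrix in the class has $\omega,\gamma\le C/s$ and $\beta\le\sqrt K/s$. Theorems 3.1–3.4 now give the corollary. All pairs $a\ne b$ are covered because $\mathcal M$ is invariant under relabeling. ∎

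**A matrix for which the logarithm can disappear.** Let $K\equiv1\pmod 4$ be prime, let $Y_{ab}$ be the Legendre symbol of $a-b$, and let $P=\mathbf 1\mathbf 1^\top+Y/2$. Since $Y\mathbf 1=0$ and $Y^2=KI-\mathbf 1\mathbf 1^\top$, we have $s(P)=\sqrt K/2$. Thus $\omega\asymp K^{-1/2}$ and $\Delta\asymp\sqrt{(K+\log n)/(n\bar\theta\tilde\theta)}$.

## 5 Discussion

The smallest eigenvalue does not determine how hard it is to estimate $P$ and $\Theta$. The first two examples can have the same smallest eigenvalue, yet their rates for $P$ differ by a factor of order $1/s$. The quantities $\omega$, $\beta$ and $\gamma$ account for the difference, as well as for the roles of $K$ and $\log n$.

Three questions remain. For indefinite $P$, we obtain the local rate for $P_{ab}$ but only a worst-case rate for $\theta_i$. We do not treat signals weaker than Assumption 2 allows. Finally, the estimators adapt to $P$ but take $s,\bar\theta,\tilde\theta$ as inputs.

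## Appendix A. Basic Results

Assumption 2 gives

$$
\sqrt K\varepsilon\le C_0^{-1/2},\quad \frac{\bar R}s\le2C_0^{-1/2},\quad \frac{\sqrt K\sigma_*}{s}\le1,\quad N\bar\theta\ge \frac{C_0K^2L}{s^2},\quad N\ge K\sqrt{C_0n}. \tag{3}
$$

We also have $n^{-1/2}\le\sqrt{K/N}\le\min(\sigma,\sigma_*)$, $\ \sigma\le R\le\min(\varepsilon,\bar R)$, and

$$
\varepsilon\bar R\le\sigma+R/\sqrt K . \tag{4}
$$

The constant $C_0$ is chosen last. A quantity is called *small* if increasing $C_0$ makes it less than any prescribed constant.

We use three standard facts.

- **(T1) Bernstein's inequality** (Tropp, 2015, Theorem 6.1.1). Let $Y_k$ be independent centered symmetric $d\times d$ matrices with $\|Y_k\|\le b$ and $\|\sum_k\mathbb EY_k^2\|\le v$. Then $\|\sum_kY_k\|\le\sqrt{2vt}+bt$ with probability at least $1-2de^{-t}$.
- **(T2) Nets.** Let $E$ be a random matrix with at most $K$ rows and columns. Suppose that for all unit $h,h'$, the scalar $h^\top Eh'$ is a sum as in (T1). Then $\|E\|\le C\{\sqrt{v(K+L)}+b(K+L)\}$ with probability at least $1-n^{-20}$. This follows by a union bound over $1/4$-nets of size at most $9^K$.
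- **(T3) Davis and Kahan (1970).** Let a symmetric matrix of rank $K$ have nonzero eigenvalues of modulus at least $\lambda$. Add a symmetric $E$ with $\|E\|\le\lambda/4$, and let $\hat\Xi$ contain the $K$ leading eigenvectors of the sum, ordered by modulus. Then $\|\hat\Xi-\Xi\|\le C\|E\|/\lambda$ for some orthonormal basis $\Xi$ of the original column space.

**Lemma A.1.** Let $P$ satisfy Assumption 1(a).

- (i) If $|\langle p_a,v\rangle|\le t$ and $\langle p_k,v\rangle\ge|g_k|-t$ for $k\ne a$, then $\mu_a(g)\le\|v\|+Ct/s(P)$. In particular, $\mu_a(g)\le C\|g\|_\infty/s(P)$.
- (ii) For $q\ge0$ with $q_a=0$, and any real $t$,
$$
\sum_kq_k|g_k|\le\mu_a(g)\,\|P(q-te_a)\| .
$$
If $\mu_a(g)>0$, equality holds for some such $q$ and some $t\ge0$ with $\|P(q-te_a)\|=1$.
- (iii) Both $\omega$ and $\gamma$ lie in $[K^{-1/2},C/s]$.

*Proof.* (i) Put $v'=v+t\mathbf 1/(c_0K)$. This increases each entry of $Pv$ by an amount in $[t,t/c_0^2]$. Hence $v'-\langle p_a,v'\rangle P^{-1}e_a$ is feasible, and its norm is at most $\|v\|+Ct/\sqrt K+Ct/s(P)$. Finally, $s(P)\le\|p_a\|\le\sqrt K/c_0$.

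(ii) For the optimal $v$, we have $\sum_kq_k|g_k|\le\langle Pq,v\rangle=\langle P(q-te_a),v\rangle$, which gives the inequality. The Karush–Kuhn–Tucker conditions for minimizing $\|v\|^2/2$ give $v=P(q-te_a)$ with $q\ge0$, $q_a=0$ and $\|v\|^2=\sum_kq_k|g_k|$. Since $\langle p_a,v\rangle=0$, we get $t=\langle p_a,Pq\rangle/\|p_a\|^2\ge0$. Now divide $q$ and $t$ by $\|v\|$.

(iii) The upper bounds follow from (i). For $k\ne a$, apply (ii) with $q=e_k$ and $t=P_{ak}$. Since $g^{ab}_k=g^{ak}_b$ and $g^{ak}\ne0$,

$$
\omega\ge\|g^{ak}\|_\infty/\|g^{ak}\|\ge K^{-1/2}.
$$

If $P\succeq0$, choose $a,k$ to maximize $\rho=1-P_{ak}>0$. All entries of $P$ lie in $[1-\rho,1]$, so (ii) gives $\gamma\ge\rho/\|p_k-p_a\|\ge K^{-1/2}$. Otherwise $\gamma=1/s\ge1$. ∎

## Appendix B. Proofs of Main Theorems

The *pilot data* consist of the partition and all edges between groups whose indices differ by $0,6,7,\dots,12$ modulo $18$. They determine $U_m$, $B_m$, $f_j$, $\mathcal J$ and the sixth views. The following theorem is proved in Appendix C.

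**Theorem B.1.** For suitable $c_1,C_1$, the pilot data have the following properties with probability at least $1-n^{-10}$. There is a matrix $A$, determined by the model and the pilot data, with all singular values of order one, such that (i)–(iv) hold. Here, for $j\in\mathcal J$,

$$
z_j=w_j/f_j,\qquad F_j^r=P(Ay_j^r-z_j).
$$

- (i) $B_0=A^\top(P+E_0)A$ with $\|E_0\|\le C\sigma$.
- (ii) Each $j_k$ lies in $\mathcal J$, and $\bar e_k:=z_{j_k}$ is $e_k$ times a factor of order one. For $j\in\mathcal J$, we have $z_j=\sum_k\alpha_{jk}\bar e_k$ with $\alpha_{jk}\ge0$ and $\sum_k\alpha_{jk}=1+O(R)$.
- (iii) $\|F_j^6\|\le C\bar R$ for all $j\in\mathcal J$.
- (iv) Given the pilot data, the vectors $x_j^r$, $j\in[n]$, $r\le5$, are independent. For $j\in\mathcal J$ and $r\le5$, $\|\mathbb EF_j^r\|\le C\sigma$. For unit $h$, $\langle h,F_j^r-\mathbb EF_j^r\rangle$ is a sum of independent centered terms, one for each edge used, which are bounded by $C\sigma^2$ and have total variance at most $C\sigma^2$. If $\theta_i\ge\theta_*/2$, then $\zeta=P(Ax_i^5-w_i)$ satisfies $\mathbb E\langle h,\zeta\rangle^2\le C\theta_i^2\sigma_*^2$.

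In Sections B.1–B.4 we condition on such pilot data. By (iv) and (T1), for fixed $h$ and $r\le5$,

$$
\mathbb E\langle h,F_j^r\rangle^2\le C\sigma^2\|h\|^2,\qquad \mathbb P\big(|\langle h,F_j^r\rangle|>CR\|h\|\big)\le n^{-20}. \tag{5}
$$

Sections B.1 and B.2 use $O(n^3)$ inner products $\langle h,F_j^1\rangle$, each with $h$ determined by the model and the pilot data. We also condition on first views for which all of these are at most $CR\|h\|$ in modulus. The excluded events add $O(n^{-10})\le C\sigma$ to the risks.

### B.1 Screening

**Lemma B.2.** Algorithm 2 finds $K$ clusters. After relabeling, $j_a\in\mathcal K_a$, and $[z_j,z_j]\asymp1$ for $j\in\mathcal L$. Every $j\in\mathcal K_a$ satisfies

$$
\sum_{k\ne a}\alpha_{jk}\le C\varepsilon,\qquad|\alpha_{ja}-1|\le C\varepsilon. \tag{6}
$$

*Proof.* The point $\bar z_j=z_j/\sum_k\alpha_{jk}$ lies in the simplex with vertices $\bar e_k$. By Theorem B.1, $\|y_j^6-A^{-1}\bar z_j\|\le\delta_0$ if $C_2$ is large. A point $z$ of this simplex with weight $\lambda_a$ on $\bar e_a$ satisfies $\|A^{-1}(z-\bar e_a)\|\asymp1-\lambda_a$.

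If $\|y_l^6-y_{j_a}^6\|>C_3\delta_0$, then $\bar z_l$ has $1-\lambda_a\ge c(C_3-2)\delta_0$. The same holds for convex combinations of such points. So the hull tested for $j_a$ is at distance at least $c'(C_3-2)\delta_0-2\delta_0$ from $y_{j_a}^6$, and $j_a\in\mathcal L$ if $C_3$ is large.

Conversely, suppose $y_j^6$ is farther than $C_3\delta_0$ from every $y_{j_k}^6$. Then the hull tested for $j$ contains all the $y_{j_k}^6$. It is therefore within $2\delta_0$ of $y_j^6$, and $j\notin\mathcal L$.

The points $y_{j_k}^6$ are at mutual distance at least $c$, while $\delta_0$ is small. So there are exactly $K$ clusters, with $j_a\in\mathcal L_a$ and $\|z_j-\bar e_a\|\le C\delta_0$ on $\mathcal L_a$. This gives $[z_j,z_j]\asymp1$.

The unit vector along $A^\top e_a$ achieves a margin at least $c$ in step 3. Hence $\langle A^{-\top}h_a,\bar e_a-\bar e_k\rangle\ge c/2$ for $k\ne a$. By (5),

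$$
\langle h_a,y_j^1\rangle=\langle A^{-\top}h_a,z_j\rangle+\langle P^{-1}A^{-\top}h_a,F_j^1\rangle=\langle A^{-\top}h_a,z_j\rangle+O(\varepsilon).
$$

It follows that $\langle h_a,y_{j_a}^1-y_j^1\rangle\ge(c/2)\sum_{k\ne a}\alpha_{jk}-C\varepsilon$. For large $C_4$, this shows that $j_a\in\mathcal K_a$ and gives the first bound in (6). The second follows from $\sum_k\alpha_{jk}=1+O(R)$. ∎

In particular, every node of $\mathcal K_a$ has membership above $1/2$ in community $a$.

### B.2 Selection

**Lemma B.3.** Suppose the scores are functions of the pilot data, and $|\hat t_{jl}(j')-t_{jl}(j')|\le C\bar R$ for some numbers $t_{jl}(j')\ge0$. Suppose also that for every $a$ and $l\in\mathcal L$ there is $v^*$ with

$$
\|v^*\|\le\Omega^*,\qquad\langle p_a,v^*\rangle=0,\qquad\langle Pv^*,z_{j'}\rangle\ge t_{j_al}(j')\ \text{ for all }j'\in\mathcal L. \tag{7}
$$

Then Algorithm 3 returns a node $j=\hat\jmath_a$ for each $a$, and for every $l\in\mathcal L$,

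$$
\sum_{k\ne a}\alpha_{jk}\,t_{jl}(j_k)\le C(R\Omega^*+\varepsilon\bar R). \tag{8}
$$

A node is returned even if (7) is not assumed.

*Proof.* For any $v$,

$$
\langle v,B_0y_j^r\rangle=\langle PAv,z_j\rangle+\langle(I+E_0P^{-1})^\top Av,F_j^r\rangle+\langle Av,E_0z_j\rangle. \tag{9}
$$

For $r=6$, the last two terms are $O(\bar R\|v\|)$, uniformly in $v$. For $r=1$ and any of the vectors $v$ computed in step 1, they are $O(R\|v\|)$ by (5).

If $C_5$ is large, the vectors $A^{-1}v^*$ are therefore feasible for $j=j_a$. This gives $\Omega_{j_a}\le C\Omega^*$.

Fix $j\in\mathcal K_a$ and $l\in\mathcal L$. Put $\psi=PAv_{jl}$ and $\Lambda=\bar R(1+\Omega_j)$. The constraints and (9) give

$$
\langle\psi,z_j\rangle\le C\Lambda,\qquad\langle\psi,\bar e_k\rangle\ge t_{jl}(j_k)-C\Lambda\quad(k\in[K]).
$$

Expanding $z_j$ in the $\bar e_k$ and using $\alpha_{ja}\ge1/2$, we obtain $|\langle\psi,\bar e_a\rangle|\le C\Lambda$. Also $\varepsilon\Lambda\le R\Omega_j+\varepsilon\bar R$, because $\bar R\le s$. So by (6), for every $j'\in\mathcal K_a$,

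$$
\begin{aligned}
\langle\psi,z_{j'}-\bar e_a\rangle&=(\alpha_{j'a}-1)\langle\psi,\bar e_a\rangle+\sum_{k\ne a}\alpha_{j'k}\langle\psi,\bar e_k\rangle\\
&\ge\sum_{k\ne a}\alpha_{j'k}\,t_{jl}(j_k)-C(R\Omega_j+\varepsilon\bar R).
\end{aligned}\tag{10}
$$

Take $j=j_a$. Then (9) and (10) show that $j_a$ passes if $C_6$ is large. This part does not use (7).

Now take $j=\hat\jmath_a$, so that $\Omega_j\le\Omega_{j_a}\le C\Omega^*$. Its test against $j'=j_a$ gives $\langle\psi,z_j-\bar e_a\rangle\le C(R\Omega^*+\varepsilon\bar R)$. Combining this with (10) for $j'=j$ proves (8). ∎

### B.3 Proof of Theorem 3.1

For two normalized views $y,y'$, with corresponding $z,z'$ and $F,F'$,

$$
y^\top B_0y'-[z,z']=\langle F,z'\rangle+\langle Ay,F'\rangle+(Ay)^\top E_0Ay'. \tag{11}
$$

Hence $T_{jl}=[z_j,z_l]+O(\bar R)$. Let $t_{jl}(j')$ be given by (1) or (2), with each $T$ replaced by the corresponding bracket. Since $[z_j,z_j]\asymp1$ on $\mathcal L$, we have $|\hat t-t|\le C\bar R$ in both cases.

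**The pure node satisfies (7).** Write $\bar e_a=\kappa_ae_a$, and let $v^{ab}$ attain $\mu_a(g^{ab})$. For the scores (1),

$$
t_{j_al}(j')=\kappa_a^2\Big|\sum_{k,b}z_{j'}(k)\,z_l(b)\,g_k^{ab}\Big| .
$$

Since $g^{ab}_a=0$, the vector $v^*=\kappa_a^2\sum_bz_l(b)v^{ab}$ satisfies (7) with $\Omega^*=C\omega$. By (4) and Lemma A.1(iii), the right side of (8) is then at most $C\Delta$, where $\Delta=\Delta(P)$.

**Bias.** Let $z=z_{\hat\jmath_a}$ and $n_a=z/\|z\|_P$. The linear form

$$
x\mapsto[z,z][x,\bar e_b]-[z,x][z,\bar e_b]
$$

vanishes at $z$, and its modulus at $\bar e_k$ is $t_{\hat\jmath_aj_b}(j_k)$. By (8) and (6), its modulus at $\bar e_a$ is at most $C\Delta$. That is,

$$
|P_{ab}-(Pn_a)_a(Pn_a)_b|\le C\Delta\qquad\text{for all }b .
$$

The case $b=a$ gives $(Pn_a)_a=1+O(\Delta)$. Hence $\|Pn_a-p_a\|_\infty\le C\Delta$. Since $\|n_b\|_1\le C$,

$$
[n_a,n_b]=\langle p_a,n_b\rangle+O(\Delta)=(Pn_b)_a+O(\Delta)=P_{ab}+O(\Delta).
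$$

**Noise.** The second and third views are independent of each other and of the selection. For these views, (5) gives $\mathbb E\|Ay\|^2\le C(1+K\sigma^2/s^2)\le C$. So by (11) and (5),

$$
\mathbb E\big(\hat G_{ab}-[z_{\hat\jmath_a},z_{\hat\jmath_b}]\big)^2\le C\sigma^2. \tag{12}
$$

The brackets are bounded, and the diagonal ones are bounded below. Thus $\min\{|\hat P_{ab}-[n_a,n_b]|,1\}$ is at most $C$ times the sum of the absolute errors of $\hat G_{ab},\hat G_{aa},\hat G_{bb}$. Its mean is at most $C\sigma\le C\Delta$. ∎

### B.4 Proof of Theorem 3.2

Now $\hat\jmath_a$ is selected with the scores (2). Put

$$
M=[z_{\hat\jmath_1},\dots,z_{\hat\jmath_K}],\qquad \nu=M^\top\mathbf 1,\qquad \varrho=\sigma+R\gamma.
$$

**Bias.** We claim that $z=z_{\hat\jmath_a}$ satisfies

$$
\big|\,\|z\|_1-\|z\|_P\big|\le C\varrho. \tag{13}
$$

By (6), both terms equal $z(a)+O(\varepsilon)$. This proves (13) for indefinite $P$, where $R\gamma=\varepsilon$.

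Let $P\succeq0$. Then $\|\cdot\|_P$ is a Euclidean norm, and for $x\ge0$,

$$
0\le\|x\|_P-\langle p_a,x\rangle\le\langle\mathbf 1-p_a,x\rangle.
$$

So the vector attaining $\mu_a(\mathbf 1-p_a)$ satisfies (7) with $\Omega^*=\gamma$. Put $t_k=1-[z,e_k]/\|z\|_P\in[0,1]$. By (8), (4) and Lemma A.1(iii), $\sum_{k\ne a}z(k)t_k\le C\varrho$.

Project the identity $z=\sum_kz(k)e_k$ onto the $P$-orthogonal complement of $z$. The projection of $e_k$ has squared norm $1-(1-t_k)^2\in[t_k,2t_k]$. The triangle and Cauchy–Schwarz inequalities give

$$
z(a)^2t_a\le\Big(\sum_{k\ne a}z(k)\sqrt{2t_k}\Big)^2\le2\|z\|_1\sum_{k\ne a}z(k)t_k\le C\varrho .
$$

Since $\|z\|_1-\|z\|_P=\sum_kz(k)t_k$, claim (13) follows. Together with (12), it yields

$$
\mathbb E(\hat\nu_a-\nu_a)^2\le C\varrho^2. \tag{14}
$$

**An exact expansion.** By (6), $M=[\bar e_1,\dots,\bar e_K](I+M_1)$, where each column of $M_1$ has $\ell_1$ norm at most $C\varepsilon$. Thus $\|M_1\|\le C\sqrt K\varepsilon$ is small. So $M$ has singular values of order one, and $\lambda=M^{-1}w_i$ satisfies $\|\lambda\|_1\le C\theta_i$ and $\langle\nu,\lambda\rangle=\theta_i$.

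Let $F$ be the matrix with columns $F_a=F^4_{\hat\jmath_a}$. Its mean has norm at most $C\sqrt K\sigma$. By (T2), the event $\mathcal E=\{\|F\|\le C\bar R\}$ has probability at least $1-n^{-20}$. On $\mathcal E$, the smallest singular value of $PM+F$ is at least $cs$.

Define $\phi$ by $(PM+F)^\top\phi=\hat\nu$. Then $\hat\theta_i=\langle\phi,PM\lambda+\zeta\rangle$, and so

$$
\hat\theta_i-\theta_i=\langle\hat\nu-\nu,\lambda\rangle-\sum_a\lambda_a\langle\phi,F_a\rangle+\langle\phi,\zeta\rangle. \tag{15}
$$

Moreover $(PM+F)^\top(\phi-P^{-1}\mathbf 1)=\hat\nu-\nu-F^\top P^{-1}\mathbf 1$. Hence, on $\mathcal E$,

$$
\|\phi\|\le C\Phi,\qquad\text{where }\ \Phi=\beta+\|\hat\nu-\nu\|/s .
$$

**Removing the dependence between $\phi$ and $F_a$.** Let $F^{(a)}$ be $F$ with column $a$ set to zero, and define $\phi^{(a)}$ from $F^{(a)}$ in the same way. As above, $\|\phi^{(a)}\|\le C\Phi$ on the event $\{\|F^{(a)}\|\le C\bar R\}$, which contains $\mathcal E$. This event, $\Phi$ and $\phi^{(a)}$ are jointly independent of $F_a$.

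We have $(PM+F^{(a)})^\top(\phi-\phi^{(a)})=-\langle\phi,F_a\rangle e_a$. Therefore, on $\mathcal E$,

$$
|\langle\phi-\phi^{(a)},F_a\rangle|\le\frac{C\bar R}{s}|\langle\phi,F_a\rangle|\le\tfrac12|\langle\phi,F_a\rangle| .
$$

Thus $|\langle\phi,F_a\rangle|\le2|\langle\phi^{(a)},F_a\rangle|$ on $\mathcal E$, and (5) gives $\mathbb E\big[|\langle\phi,F_a\rangle|1_{\mathcal E}\big]\le C\sigma\,\mathbb E\Phi$.

The vector $\zeta$ comes from a fifth view, so it is independent of $(F,\hat\nu)$. By (14), $\mathbb E\Phi\le\beta+C\sqrt K\varrho/s$. Substituting in (15),

$$
\mathbb E\big[|\hat\theta_i-\theta_i|1_{\mathcal E}\big]\le C\theta_i\Big\{\varrho+(\sigma+\sigma_*)\big(\beta+\sqrt K\varrho/s\big)\Big\}\le C\theta_i\Delta_*(P),
$$

because $\sqrt K(\sigma+\sigma_*)/s\le2$. ∎

### B.5 Proofs of Theorems 3.3 and 3.4

The upper bounds follow from Theorems 3.1 and 3.2. We prove the lower bounds. The notation of Sections B.1–B.4 is not used here, and $\kappa>0$ denotes a sufficiently small constant.

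**Step 1: two ways to read latent positions.** Fix a community $a$ and a vector $\delta$ with $\sqrt K\|\delta\|\le C\kappa$. Let $e'=(e_a+\delta)/\|e_a+\delta\|_P$. Let $M$ be the identity matrix with column $a$ replaced by $e'$, and put $P'=M^\top PM$. Then $P'$ has unit diagonal, and $M-I=O(\kappa)$ in both the $\ell_1$ and $\ell_2$ operator norms.

Positions $z_1,\dots,z_n\in\mathbb R^K$ define $H_{jl}=[z_j,z_l]$. If all $z_j\ge0$, this is a DCMM model with matrix $P$ and $w_j=z_j$. If $P'$ and all $M^{-1}z_j$ are nonnegative, it is a DCMM model with matrix $P'$ and $w_j=M^{-1}z_j$. In the second reading,

$$
\theta_j=\langle\mathbf 1+\tau e_a,z_j\rangle,\qquad\tau=\frac{\|e_a+\delta\|_P-\langle\mathbf 1,e_a+\delta\rangle}{1+\delta_a}, \tag{16}
$$

because $M^\top(\mathbf 1+\tau e_a)=\mathbf 1$.

**Step 2: three testing problems.** With $|\delta|$ taken entrywise, define the probability vectors

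$$
\eta=8|\delta|+(1-8\|\delta\|_1)\mathbf 1/K,\qquad\pi^k=\tfrac34e_k+\tfrac14\eta .
$$

Since $\pi^k\ge2|\delta|$, we have $M^{-1}\pi^k\ge0$ and $\pi^k+\delta\ge0$.

Place node $i$ at $\theta_*\pi^a$, and one node at $\tilde\theta e_k$ for each $k\ne a$. Further nodes are placed as described below. All remaining nodes form the *bulk*, and are divided as evenly as possible among the positions $\bar\theta\pi^k$, $k\in[K]$.

*(I) A hidden pure node.* Take $\bar q\ge0$ with $\bar q_a=0$, and $t\ge0$, such that $\|P(\bar q-te_a)\|=\kappa R$. Take $\delta=q$ with $0\le q\le\bar q$. Lemma A.1(i) and (ii), applied with $g=\mathbf 1$, give $\|\bar q\|_1\le C\kappa\varepsilon$. The $a$th coordinate of $P(\bar q-te_a)$ then gives $t\le C\kappa\varepsilon$.

Place one node at $\tilde\theta(e_a+q)$, and a *cloud* of $\lfloor\sqrt n\rfloor$ nodes at $\tilde\theta\{(1-t)e_a+\bar q\}$. The cloud position is a nonnegative combination of $e_a+q$ and the $e_k$, $k\ne a$. The null hypothesis is this configuration, read with $P'$. Under the alternative, a uniformly chosen cloud node moves to $\tilde\theta e_a$, and we read with $P$.

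*(II) A displaced pure node.* Let $\delta=\kappa\sigma P^{-1}h$ for a unit vector $h\ge0$. Under the null, one node is at $\tilde\theta e_a$ and we read with $P$. Under the alternative, it moves to $\tilde\theta(e_a+\delta)$ and we read with $P'$.

*(III) A displaced target node.* Let $\delta=\kappa\sigma_*P^{-1}h$ for a unit vector $h$, and place one node at $\tilde\theta e_a$. Under the alternative, node $i$ moves to $\theta_*(\pi^a+\delta)$. Both hypotheses are read with $P$.

By (3), $\sqrt K\|\delta\|\le C\kappa$ in all three cases.

**Step 3: the models lie in $\mathcal M_i$.** In (I), let $S=P-p_ap_a^\top$, whose columns are the $g^{ab}$, and let $x=\langle p_a,q\rangle\in[0,C\kappa]$. Then

$$
P(e_a+q)=(1+x)p_a+Sq,\qquad\|e_a+q\|_P^2=(1+x)^2+q^\top Sq. \tag{17}
$$

Lemma A.1(ii) gives $\|Sq\|_\infty\le\kappa R\omega$, so $|q^\top Sq|\le C\kappa^2R\omega$. Hence, for $b\ne a$,

$$
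P'_{ab}-P_{ab}=\frac{(Sq)_b}{1+x}+O(\kappa^2R\omega). \tag{18}
$$

In (II), since $\sigma\le s$,

$$
P(e_a+\delta)=p_a+\kappa\sigma h,\qquad\|e_a+\delta\|_P=1+\kappa\sigma h_a+O(\kappa^2\sigma). \tag{19}
$$

In both cases $P'$ is nonnegative and $\|P'-P\|_{\max}\le C\kappa\Delta(P)\le\min\{\Delta(P),c_0\}$. Also $s(P')\ge s(P)/2$. Since $P$ is interior, $P'$ satisfies Assumption 1(a). All degree parameters are at most $2c_0$, so all edge probabilities are at most $1/2$.

There are at most $K+1+\sqrt n\le3N/(K\sqrt{C_0})$ nodes outside the bulk. Their contribution to $\Gamma$, their share of the total degree and their share of the nodes are therefore small. Since $\sqrt K\|\eta\|\le1.2$, the matrix $[\pi^1,\dots,\pi^K]=\frac34I+\frac14\eta\mathbf 1^\top$ has singular values in $[0.45,1.05]$. In either reading, $\Gamma$ differs from $\frac12\sum_k\pi^k(\pi^k)^\top$ by $O(\kappa)$ plus a small amount. So Assumption 1(b) and (c) hold.

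Assumption 1(d) and $\theta_i\in[\theta_*/2,2\theta_*]$ hold by construction. Each node has membership above $1/2$ in the same community under all hypotheses of a given problem. The labeling of an estimator therefore does not depend on the hypothesis.

**Step 4: the hypotheses cannot be distinguished.** Under each alternative, one node $J$ moves by $\theta^\circ u$. Here $\theta^\circ=\tilde\theta$ in (I) and (II), and $\theta^\circ=\theta_*$ in (III). The norm $\|Pu\|$ equals $\kappa R$, $\kappa\sigma$ and $\kappa\sigma_*$ respectively. In each case $\|Pu\|_1\le\sqrt K\|Pu\|\le\kappa$ and $\|u\|_1\le C\kappa$.

Consider the loop at $J$ and the edges from $J$ to nodes outside the bulk and the cloud. Their probabilities change by at most $C\|Pu\|_1\le C\kappa$ in total. Reset them to their null values, at a cost of $C\kappa$ in total variation.

Every other edge $\{J,l\}$ has null probability $H_{Jl}\in[c\theta^\circ\theta_l,1/2]$. Write $H'_{Jl}$ for its alternative probability, and put

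$$
\chi_{Jl}=\frac{(H'_{Jl}-H_{Jl})^2}{H_{Jl}(1-H_{Jl})}.
$$

The sum over the bulk is at most $C\theta^\circ\bar\theta(n/K)\sum_k\langle Pu,\pi^k\rangle^2$. Each cloud node contributes at most $C\tilde\theta^2\|Pu\|^2$, and there are at most $\sqrt n\le N/K$ of them. Thus

$$
\sum_l\chi_{Jl}\le C\,\frac{N\theta^\circ}{K}\|Pu\|^2 .
$$

This is at most $C\kappa^2L$ in (I), and at most $C\kappa^2$ in (II) and (III).

Let $\mathsf L_J$ be the likelihood ratio of the modified alternative to the null. Then $\mathbb E_0\mathsf L_J^2=\prod_l(1+\chi_{Jl})$. So the $\chi^2$ divergence is at most $C\kappa^2$ in (II) and (III).

In (I), two different cloud nodes share only the edge $\{J,J'\}$. Hence $\mathbb E_0\mathsf L_J\mathsf L_{J'}=1+\chi_{JJ'}\le1+C\kappa^2$. The $\chi^2$ divergence of the mixture is therefore at most $n^{C\kappa^2}/\lfloor\sqrt n\rfloor+C\kappa^2$.

Since $n\ge C_0$, the total variation distance is at most $1/2$ in all three problems. The two error probabilities of any test thus sum to at least $1/2$. If the target differs by $d$ between the hypotheses, every estimator errs by at least $d/2$, with probability at least $1/4$, under one of the models. In (I) the target does not depend on $J$.

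**Step 5: the gaps for $P$.** Let $(a,b)$ attain $\omega$, so that $b\ne a$. In (II) take $h=e_b$. By (19), the gap in $P_{ab}$ is at least $\kappa\sigma/2$.

In (I) choose $(\bar q,t)$ to attain equality in Lemma A.1(ii) for $g^{ab}$. Let $q$ be the restriction of $\bar q$ to the coordinates where $g^{ab}$ is positive, or to those where it is negative. One of these choices has $|(Sq)_b|\ge\kappa R\omega/2$. By (18), the gap is at least $\kappa R\omega/4$.

The larger of the two gaps is of order $\Delta(P)$.

**Step 6: the gaps for $\theta_i$.** Let $P\succeq0$. In (III) take $h=P^{-1}\mathbf 1/\beta$. The gap is $\kappa\theta_*\sigma_*\beta$. In (I) and (II) the gap is at least $\frac34\theta_*|\tau|$, by (16).

In (II), choose $a$ to maximize $\|e_a-P^{-1}\mathbf 1\|$. This norm is at least $\max(2^{-1/2},\beta-1)\ge(1+\beta)/4$. Let $h$ be the larger of the positive and negative parts of $e_a-P^{-1}\mathbf 1$, normalized. By (19),

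$$
(1+\delta_a)\tau=\kappa\sigma\langle e_a-P^{-1}\mathbf 1,h\rangle+O(\kappa^2\sigma),
$$

so $|\tau|\asymp\kappa\sigma(1+\beta)$.

In (I), let $a$ attain $\gamma$. By Lemma A.1(ii) we can take $q=\bar q$ with $\langle\mathbf 1-p_a,q\rangle=\kappa R\gamma$. Now $S\succeq0$ and $S_{kk}\le2(1-P_{ak})$, so

$$
0\le q^\top Sq\le\Big(\sum_kq_k\sqrt{S_{kk}}\Big)^2\le2\|q\|_1\,\kappa R\gamma\le C\kappa^2R\gamma. \tag{20}
$$

By (16) and (17), $\tau=-\kappa R\gamma+O(\kappa^2R\gamma)$.

The largest of the three gaps is of order $\theta_*\Delta_*(P)$.

**Step 7: the models lie in the local classes.** It remains to bound the rates of $P'$ in (I) and (II). Write $\mu'$ for the program defined by $P'$.

Let $v$ attain $\mu_k(g)$, and put $v'=4M^{-1}v$. Then $P'v'=4M^\top Pv$ agrees with $4Pv$ outside coordinate $a$. Its $a$th coordinate is

$$
4\,\frac{(Pv)_a+\langle Pv,\delta\rangle}{\|e_a+\delta\|_P}.
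$$

In (II), $|\langle Pv,\delta\rangle|\le\sigma\|v\|$. In (I), $\langle Pv,\delta\rangle\ge0$ because $Pv\ge0$. If moreover $k=a$, then $\langle Pv,\delta\rangle\le\langle v,P(\bar q-te_a)\rangle\le R\|v\|$. Apply Lemma A.1(i) to $P'$ and $v'$, with slack $t'+8R\|v\|$. Since $R\le s$, we get for every $t'\ge0$,

$$
|g'|\le2|g|+t'\mathbf 1\quad\Longrightarrow\quad\mu_k'(g')\le C\{\mu_k(g)+t'/s\}. \tag{21}
$$

For the vectors defining $\omega$, we may take $t'=C\|P'-P\|_{\max}\le C(\sigma+R\omega)$. Since $\sigma/s\le K^{-1/2}\le\omega$, we obtain $\omega(P')\le C\omega(P)$. So the models of Step 5 lie in $\mathcal N(P)$.

In Step 6, $P'\succeq0$. For the vectors defining $\gamma$, we may take $t'=C\sigma$ in (II). In (I), for $b\ne a$, (17) and (20) give

$$
1-P'_{ab}=\tfrac12\|e'-e_b\|_P^2\le\|e'-e_a\|_P^2+\|e_a-e_b\|_P^2\le CR\gamma+2(1-P_{ab}),
$$

so we may take $t'=CR\gamma$. In both cases, (21) and Lemma A.1(iii) give $\gamma(P')\le C\gamma(P)$.

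Finally, $P'^{-1}\mathbf 1=M^{-1}P^{-1}(\mathbf 1+\tau e_a)$, so $\beta(P')\le2(\beta+|\tau|/s)$. Since $(\sigma+\sigma_*)/s\le2$ and $|\tau|\le C\Delta_*(P)$, we conclude that $\Delta_*(P')\le C\Delta_*(P)$. So the models of Step 6 lie in $\mathcal N_i(P)$.

Both rates are bounded by a constant, by (3) and Lemma A.1(iii). Truncating the losses therefore affects only constants, and Steps 4–6 prove the two theorems. ∎

## Appendix C. Proof of Theorem B.1

Each concentration bound below is applied with failure probability at most $n^{-20}$, and there are $O(n)$ of them.

**The partition.** Let $\Gamma_m$ be the part of the sum defining $\Gamma$ that comes from $S_m$. Its summands have norm at most $CK/N$. By (T1), $\|\Gamma_m-\Gamma/18\|\le C\sqrt{KL/N}$, which is small. So $\Gamma_m$ has eigenvalues of order one.

Next, $\sum_lw_l(k)\ge(N/K)\Gamma_{kk}\ge c_0N/K$. By Assumption 1(a) and (b), the vector $\vartheta=(18N)^{-1}P\sum_lw_l$ has entries of order one. By (T1),

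$$
\Big\|N^{-1}P\sum_{l\in S_m}w_l-\vartheta\Big\|_\infty\le C\sqrt{L/N}\le CR .
$$

We condition on a partition with these properties.

**Degrees.** We have $\mathbb Ed_j\asymp N(\theta_j+\bar\theta)\ge C_0L$. So by (T1), $d_j\asymp N(\theta_j+\bar\theta)$ for all $j$. Similarly,

$$
|f_j-\langle\vartheta,w_j\rangle|\le C\big(R\theta_j+\sqrt{\theta_jL/N}+L/N\big),
$$

and $L/N\le\tilde\theta R^2$. If $c_1$ is sufficiently small, $\mathcal J$ therefore contains every node with $\theta_j\ge\tilde\theta/2$. Moreover, every $j\in\mathcal J$ has $\theta_j\ge c\tilde\theta$ and $f_j=\langle\vartheta,w_j\rangle(1+O(R))$. Thus $\langle\vartheta,z_j\rangle=1+O(R)$ on $\mathcal J$, which proves (ii).

**The matrices $U_m$.** Let $\bar D=\mathrm{diag}(N(\theta_j+\bar\theta))_{j\in S_m}$. Apply (T1) to $\bar D^{-1/2}(X-H)_{S_mS_m}\bar D^{-1/2}$. Both $b$ and $v$ are at most $C/(N\bar\theta)$. Since $D\asymp\bar D$,

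$$
\|D^{-1/2}(X-H)_{S_mS_m}D^{-1/2}\|\le C\sqrt{\frac{L}{N\bar\theta}}\le\frac{Cs}{K\sqrt{C_0}} .
$$

Let $W$ have rows $w_j^\top$, $j\in S_m$, and let $Z=D^{-1/2}W$. Then $Z^\top Z$ is comparable to $\Gamma_m/K$ in the semidefinite order. So the nonzero eigenvalues of $ZPZ^\top$ have modulus at least $cs/K$.

By (T3), there is an orthonormal basis $\Xi=ZY$ of the column space of $Z$ with $\|\hat\Xi-\Xi\|\le1/8$. The singular values of $Y$ are of order $\sqrt K$. Hence row $j$ of $\Xi$ has norm at most $C\sqrt K\theta_j/\sqrt{d_j}\le C_1\sqrt{Kd_j}/N$, and the program for $V$ is feasible.

Any solution satisfies $\|\Xi^\top V-I\|\le3/8$. Therefore

$$
A_m:=W^\top U_m=\sqrt K\,Y^{-\top}\Xi^\top V
$$

has singular values of order one. The rows $u_l$ of $U_m$ satisfy

$$
\|u_l\|\le\frac{CK}N,\qquad\Big\|\sum_{l\in S_m}\theta_lu_lu_l^\top\Big\|\le K\|V\|^2\max_l\frac{\theta_l}{d_l}\le\frac{CK}N. \tag{22}
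$$

The matrices $U_m$ depend only on edges within groups, so they are independent of all edges between groups.

**The matrices $B_m$.** For $m\ne m'$, write $Q_{mm'}=A_m^\top(P+E_{mm'})A_{m'}$. By (22) and $H_{jl}\le C\theta_j\theta_l$, (T2) applies to $E_{mm'}$ with $b,v\le C(K/N)^2$. Since $K(K+L)\le N$, every pair of groups in the pilot data satisfies $\|E_{mm'}\|\le C\sqrt{K/N}$. This is small relative to $s$.

We now use the identity

$$
(G+E)G^{-1}(G+E')=G+E+E'+EG^{-1}E'
$$

with $G=P+E_{m''m'}$. It gives

$$
B_m=A_m^\top(P+E_m)A_0,\qquad\|E_m\|\le C\sqrt{K/N}\le C\min(\sigma,\sigma_*).
$$

This proves (i) with $A=A_0$.

**The views.** For $j\in S_m$, let

$$
\xi_j^r=A_{m+r}^{-\top}\sum_{l\in S_{m+r}}u_l(X_{lj}-H_{lj}).
$$

Then $Ax_j^r=(P+E_{m+r})^{-1}(Pw_j+\xi_j^r)$. Hence

$$
P(Ax_j^r-w_j)=P(P+E_{m+r})^{-1}\big(\xi_j^r-E_{m+r}w_j\big). \tag{23}
$$

The matrix $P(P+E_{m+r})^{-1}=I-E_{m+r}(P+E_{m+r})^{-1}$ is determined by the model and the pilot data, and has norm at most $2$.

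By (22), for unit $h$, $\langle h,\xi_j^r\rangle$ is a sum of independent centered terms bounded by $CK/N$, with total variance at most $C\theta_jK/N$. For $j\in\mathcal J$ we divide (23) by $f_j\asymp\theta_j\ge c\tilde\theta$. This gives the bounds on $F_j^r$ in (iv). Applying (T2) to each $\xi_j^6$ gives (iii). For $j=i$ and $r=5$, (23) gives

$$
\mathbb E\langle h,\zeta\rangle^2\le C(\theta_i+\theta_i^2)K/N\le C\theta_i^2\sigma_*^2 .
$$

Finally, for $1\le r\le5$, an edge between $S_m$ and $S_{m+r}$ is not part of the pilot data. It enters exactly one view, namely the $r$th view of its endpoint in $S_m$. So these views are independent given the pilot data. ∎
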